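\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sym}{\mathbb S}
\newcommand{\PD}{\mathbb S_{++}}
\newcommand{\M}{\mathcal M}
\newcommand{\Mbar}{\overline{\mathcal M}}
\newcommand{\Gc}{\mathcal G_{p,L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ch}{\operatorname{ch}}

\title{Additive Scores for Cyclic Linear Gaussian Models with Latent Confounders: Consistency without Structural Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

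\begin{abstract}
We consider score-based recovery of a linear Gaussian causal graph that may contain directed cycles and latent confounders. \citet{khorasani} penalize the likelihood by the number of edges and latent variables. This penalty is additive, so its expectation under Bernoulli gates has a closed form. Its consistency, however, rests on a structural minimality assumption that can fail with four observed variables. We remove that assumption and the bound on the number of true confounders, and we keep the additive form. Our score charges each edge a smooth function of its own coefficient, and the charge drops near a randomly shifted grid. For every true graph and generic parameters, almost surely for all large samples, each near-minimizer generates the true covariance and has the same covariance family as the true graph near that covariance. It also has the least complexity among such candidates. No model dimension is computed. The guarantee extends to arbitrary latent structure and to mixed graphs. We also prove that reweighting the original penalty cannot achieve this. With $p$ observed variables, a consistent monotone penalty that ignores coefficients and latent labels must contain terms coupling $\Omega(p)$ latent variables.
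\end{abstract}

\section{Introduction}

Score-based causal discovery selects the graph that best trades likelihood against complexity. When feedback and hidden common causes are allowed, the number of parameters of a graph can exceed the dimension of the family of distributions that it generates. The measure of complexity then decides whether the right model is recovered.

Earlier work uses two kinds of measure. The first is model dimension. \citet{ng} and \citet{dong} show that it recovers the equality constraints of an acyclic latent-variable model. Dimension is a global function of the graph, and formulas for it are known in special classes \citep{amendola,drton,ng}. The second kind is a sum over edges and vertices, which suits gradient-based search. Its guarantees restrict the true graph. \citet{ghassami} exclude latent variables. \citet{asiaee} treat acyclic mixed graphs whose covariance map is generically finite-to-one. \citet{khorasani} allow cycles and a bounded number of confounders. They prove consistency up to marginal quasi-equivalence under algebraic faithfulness, full-dimensional overlap and structural minimality.

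The first two of these three assumptions hold for generic parameters. The third says that every graph with a strictly larger covariance variety has more edges plus latent variables than the sparsest representative of the truth. Khorasani et al.\ verify it for families that can be represented without latent variables and without reciprocal edges. They also give a confounded graph on which their score is inconsistent, and they leave broader conditions open. As they note, a dimension penalty avoids the obstruction but gives up the closed form used by their differentiable objective.

We show that an additive penalty can be consistent for all graphs. A redundant coefficient can be moved to a nearby prescribed value while the other parameters keep the covariance fixed. We prescribe such values at random, call them \emph{anchors}, and discount every edge whose coefficient sits at an anchor. The minimization over coefficients, which the score performs anyway, then subtracts the redundancy from the edge count.

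The paper makes three contributions.
\begin{itemize}
\item We prove that the anchored score is strongly consistent for every true graph and generic parameters, with no structural minimality and no bound on the number of true confounders. The selected graph is locally equivalent to the truth, which implies quasi-equivalence and cannot be refined. The result also covers the model classes of \citet{dong} and \citet{asiaee}, with cycles allowed (Section~\ref{sec:consistency}).
\item We show that the Bernoulli gates of Khorasani et al.\ carry over with no additional optimization variables. The expected penalty remains smooth and explicit, and approximate minimizers of the expected objective inherit the guarantee (Section~\ref{sec:bernoulli}).
\item We prove that every monotone penalty built from the child sets of at most $m$ latent variables at a time is inconsistent once $p\ge 8m+10$. The earlier counterexample concerns one particular penalty with $m=1$ (Section~\ref{sec:lower}).
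\end{itemize}
Appendix~\ref{app:related} discusses the closest results and the origins of the ideas used here.

\section{Problem Setting}

We use the model of \citet{khorasani}, with latent variances absorbed into the loadings.

\subsection{Notation and conventions}

We write $\Sym^p$ for the real symmetric $p\times p$ matrices and $\PD^p$ for the positive-definite ones. Norms are Euclidean or Frobenius. The symbol $\cl$ denotes Euclidean closure, and $\dim$ denotes the dimension of a semialgebraic set. Algebraic sets and Zariski closures are real. Appendix~\ref{app:facts} lists the standard facts that we need.

\subsection{Structural equations and observed covariance}

A graph $G$ has $p$ labeled observed vertices, $\ell(G)$ latent vertices and an edge set $E(G)$ without self-loops. Edges among observed vertices are unrestricted. A latent vertex $h$ has no parents, and its child set $\ch(h)$ consists of at least two observed vertices.

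A parameter is a pair $\theta=(\beta,\omega)\in\R^{E(G)}\times(0,\infty)^p$. The coefficients $\beta_e$ fill a matrix $B$ for edges between observed vertices and a matrix $\Gamma$ for edges out of latent vertices. Rows index tails, and a coefficient may be zero. The observed vector solves
\[
X=B^\top X+\Gamma^\top\xi+\varepsilon,\qquad \xi\sim\mathcal N(0,I),\quad \varepsilon\sim\mathcal N(0,\diag\omega),
\]
with $\xi$ and $\varepsilon$ independent. Let $\Theta(G)$ be the open set of parameters with $\det(I-B)\ne0$. On this set the covariance of $X$ is
\[
\phi_G(\theta)=(I-B)^{-\top}(\diag\omega+\Gamma^\top\Gamma)(I-B)^{-1}\in\PD^p .
\]

\section{Marginal Equivalence and Score}

\subsection{Covariance families and local equivalence}

Let $\M(G)=\phi_G(\Theta(G))$. Denote its closure in $\PD^p$ by $\Mbar(G)$, its Zariski closure by $V(G)$ and its dimension by $d(G)$.

\begin{definition}[Equivalence]
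Graphs $G$ and $G'$ are \emph{marginally quasi-equivalent} \citep{khorasani} if
\[
\dim(\M(G)\cap\M(G'))=d(G)=d(G').
\]
They are \emph{locally equivalent at $\Sigma$}, written $G\simeq_\Sigma G'$, if $\Sigma\in\M(G)\cap\M(G')$ and $\M(G)\cap N=\M(G')\cap N$ for some open ball $N$ centered at $\Sigma$.
\end{definition}

Local equivalence implies quasi-equivalence, which implies $V(G)=V(G')$; see Appendix~\ref{app:facts}. The first implication is strict. On three observed vertices, a complete acyclic graph is quasi-equivalent to the graph with one common latent parent. The two are not locally equivalent at any $\Sigma$ with $\Sigma_{12}\Sigma_{13}\Sigma_{23}<0$.

\subsection{Candidate class and structural complexity}

The candidate class $\Gc$ consists of the graphs whose latent vertices occupy a subset of $L$ labeled slots. The true graph $G^*$ need not belong to it. We keep the complexity
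\[
c(G)=|E(G)|+\ell(G).
\]
When $G^*\in\Gc$, let $c^\dagger$ be the least complexity of a candidate $G$ with $\M(G)=\M(G^*)$.

\subsection{Anchored objective and graph score}

Given observations $X^{(1)},\dots,X^{(n)}$, put $S_n=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. Up to a constant, the Gaussian negative log-likelihood is
\[
\mathcal L_n(\Sigma)=\frac n2\{\log\det\Sigma+\tr(\Sigma^{-1}S_n)\}.
\]
When $S_n\succ0$, it equals $C_n+nD(S_n\Vert\Sigma)$. Here $C_n=\mathcal L_n(S_n)$, and $D(S\Vert\Sigma)$ is the Kullback--Leibler divergence from $\mathcal N(0,S)$ to $\mathcal N(0,\Sigma)$.

Choose positive numbers $\lambda_n$ and positive integers $k_n$ such that, for some $\tau\in(0,1)$,
\begin{equation}\label{eq:rates}
\frac{\lambda_n}{\log\log n}\to\infty,\qquad \lambda_n=O(n^{1-\tau}),\qquad k_n\to\infty,\qquad k_n=n^{o(1)}.
\end{equation}
For example, take $\lambda_n=\frac12\log n$ and $k_n=\lceil\log n\rceil$. For each possible edge $e$, draw a phase $u_e$ uniformly from $[0,1)$. The phases are independent and are drawn once for all $n$. The \emph{anchors} of $e$ are the points of $k_n^{-1}(\Z+u_e)$. Define the weight
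\begin{equation}\label{eq:weight}
w_{n,e}(t)=1-\exp\bigl\{-n\sin^2\bigl(\pi(k_nt-u_e)\bigr)-t^2/k_n^2\bigr\}\in[0,1).
\end{equation}
It is close to zero at anchors of moderate size and close to one away from the anchors. With $\kappa=(p+1)^3$, the objective and the graph score are
\begin{equation}\label{eq:score}
\begin{split}
J_n(G,\theta)&=\mathcal L_n(\phi_G(\theta))+\lambda_n\Bigl\{c(G)+\kappa\sum_{e\in E(G)}w_{n,e}(\beta_e)\Bigr\},\\
s_n(G)&=\inf_{\theta\in\Theta(G)}J_n(G,\theta).
\end{split}
\end{equation}
Setting $\kappa=0$ gives the score of Khorasani et al. We call $G\in\Gc$ a \emph{near-minimizer} if
\[
s_n(G)\le\min_{K\in\Gc}s_n(K)+\lambda_n/2 .
\]

\section{Method and Theory}

We state the recovery guarantee for the discrete score and then transfer it to Bernoulli gates. The last subsection shows that simpler changes to the penalty fail.

\subsection{Consistency for all graphs}\label{sec:consistency}

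\begin{theorem}[Consistency up to local equivalence]\label{thm:main}
Let $G^*$ be any graph on $p$ observed vertices, and let $L\ge\min\{\ell(G^*),\,p(p+1)/2\}$. There is a proper algebraic subset $\mathcal E\subsetneq V(G^*)$, depending only on $G^*$ and $L$, with the following property. Suppose that the observations are i.i.d.\ with mean zero, finite fourth moments and covariance $\Sigma^*\in\M(G^*)$. Then, with probability one over the data and the phases, for all large $n$ every near-minimizer $\widehat G$ satisfies:
\begin{enumerate}
\item[(i)] $\Sigma^*\in\Mbar(\widehat G)$;
\item[(ii)] if $\Sigma^*\notin\mathcal E$, then
\[
\widehat G\simeq_{\Sigma^*}G^*
\qquad\text{and}\qquad
c(\widehat G)=\min\{c(G):G\in\Gc,\ G\simeq_{\Sigma^*}G^*\}.
\]
\end{enumerate}
The parameters $\theta^*$ with $\phi_{G^*}(\theta^*)\in\mathcal E$ form a Lebesgue null set.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The choice $L=p(p+1)/2$ works for every true graph. By Fubini's theorem, almost every single draw of the phases then works for all true graphs and almost all of their parameters.

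Part (ii) gives $\Sigma^*\in\M(\widehat G)$ and quasi-equivalence to $G^*$. It also gives $c(\widehat G)\le c^\dagger$ when $G^*\in\Gc$. At generic parameters it therefore yields all conclusions of the consistency theorem and corollary of Khorasani et al., almost surely and with no condition on the graph.

Their counterexample illustrates the mechanism. It has four latent vertices with child sets $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$. Its complexity is $12$, so under their score it loses to a complete acyclic graph of complexity $6$. The two loadings of a latent vertex can be changed from $(x,y)$ to $(tx,y/t)$ for $t$ near one, with the noise variances absorbing the difference. Thus four of the eight loadings can be anchored, and the term in braces in \eqref{eq:score} becomes $12+4\kappa+o(1)$. The complete graph has no such freedom, because the covariance determines its coefficients.

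The main work in the proof is to show that no wrong graph can exploit the anchors, even approximately or with diverging coefficients. That argument uses little about the form of $\phi_G$.

\begin{corollary}[Arbitrary latent structure and mixed graphs]\label{cor:general}
Theorem~\ref{thm:main} remains true if $\Gc$ is replaced by a finite class that contains $G^*$ and is of either of the following kinds, and $\kappa$ is an integer larger than every complexity in the class.
\begin{enumerate}
\item[(a)] Directed graphs without self-loops, with arbitrary edges among observed and latent vertices. Latent noise variances are normalized to one.
\item[(b)] Mixed graphs on the observed vertices, where the coefficient of a bidirected edge is the corresponding entry of a positive-definite noise covariance. Directed cycles and pairs joined by several edges are allowed.
\end{enumerate}
\end{corollary}

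The next result shows that the relation in Theorem~\ref{thm:main} is the finest that Gaussian data can identify. A procedure that retains the true graph must retain all locally equivalent graphs.

\begin{proposition}[Local equivalence cannot be refined]\label{prop:finest}
Let the data be Gaussian, and let $\mathcal C_n\subseteq\Gc$ be a measurable function of the first $n$ observations. Suppose that $\Pr_{\phi_G(\theta)}(G\in\mathcal C_n)\to1$ for every $G\in\Gc$ and almost every $\theta\in\Theta(G)$. Then, for every $G^*\in\Gc$ and almost every $\theta^*\in\Theta(G^*)$, the covariance $\Sigma^*=\phi_{G^*}(\theta^*)$ satisfies $\Pr_{\Sigma^*}(G\in\mathcal C_n)\to1$ for every candidate $G\simeq_{\Sigma^*}G^*$.
\end{proposition}

Both results are proved in Appendix~\ref{app:consequences}.

\subsection{Bernoulli formulation}\label{sec:bernoulli}

Following Khorasani et al., we use independent gates. They include an observed edge $i\to j$ with probability $q_{ij}$, activate slot $h$ with probability $\pi_h$, and include the edge $h\to j$ of an active slot with probability $r_{hj}$. All configurations share one parameter $\theta$, which has a coefficient for every possible edge. A configuration with singular $I-B$ has $\mathcal L_n=+\infty$. The expected objective is
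\begin{equation}\label{eq:gates}
\begin{split}
F_n(q,r,\pi,\theta)=\mathbb E[\mathcal L_n]
&+\lambda_n\sum_{i\ne j}q_{ij}\{1+\kappa w_{n,ij}(\beta_{ij})\}\\
&+\lambda_n\sum_{h=1}^L\pi_h\Bigl[1+\sum_{j=1}^pr_{hj}\{1+\kappa w_{n,hj}(\beta_{hj})\}\Bigr].
\end{split}
\end{equation}
The penalty is real analytic. It and its gradient take $O(p^2+pL)$ elementary function evaluations, as for $\kappa=0$. A sampled configuration gives a candidate graph once we discard inactive slots and slots with fewer than two children.

\begin{proposition}[Exactness and recovery from the gates]\label{prop:gates}
If $S_n\succ0$, then $\inf F_n=\min_{G\in\Gc}s_n(G)$. In the setting of Theorem~\ref{thm:main}(ii), the following holds almost surely for all large $n$. For any $\Delta\ge0$ and any point with $F_n\le\inf F_n+\Delta$, a graph sampled from its gates satisfies the conclusions of Theorem~\ref{thm:main} with probability at least $1-2\Delta/\lambda_n$.
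\end{proposition}

Thus an optimization error of $o(\lambda_n)$ suffices, and the gate probabilities need not be binary. The proof is in Appendix~\ref{app:consequences}.

\subsection{Limits of penalties that ignore the coefficients}\label{sec:lower}

One might try to repair the original score by changing the price of a latent vertex or by adding corrections for overlapping child sets. The following definition covers such attempts.

\begin{definition}[Structural penalty of order $m$]
A sequence of functions $\rho_n:\Gc\to\R$ is a \emph{structural penalty of order $m$} if:
\begin{enumerate}
\item[(P1)] $\rho_n(G)/n\to0$ for every $G$;
\item[(P2)] deleting a latent vertex never increases $\rho_n$;
\item[(P3)] on graphs with no edge between observed vertices,
\[
\rho_n(G)=\sum_{|T|\le m}g_n\bigl((\ch(h))_{h\in T}\bigr),
\]
where $T$ ranges over sets of latent vertices of $G$, and $g_n$ is an arbitrary real function of a multiset of child sets.
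\end{enumerate}
\end{definition}

The penalty $\lambda_nc(G)$ has order one. The definition allows any sublinear price for edges between observed vertices. Put $\delta_n(G)=\inf_{\Sigma\in\Mbar(G)}D(S_n\Vert\Sigma)$.

\begin{theorem}[Inconsistency of low-order penalties]\label{thm:lower}
Let $m\ge1$, $p\ge8m+10$ and $L\ge10m+13$, and let $\rho_n$ be a structural penalty of order $m$. There are a graph $G^*\in\Gc$, a nonempty open set $U\subseteq\Theta(G^*)$ and an infinite set $\mathcal I$ of sample sizes with the following property. For Gaussian data generated by any $\theta^*\in U$, almost surely for all large $n\in\mathcal I$, no minimizer of $n\delta_n(G)+\rho_n(G)$ over $\Gc$ is marginally quasi-equivalent to $G^*$.
\end{theorem}

With $L=p(p+1)/2$, a structural penalty that is consistent for all graphs must therefore have order greater than $(p-10)/8$. Each penalty term in \eqref{eq:score}, by contrast, involves a single edge or vertex. The theorem does not apply to that penalty, whose weights depend on the coefficients and, through the phases, on the slot labels. Appendix~\ref{app:lower} proves the theorem by constructing graphs whose dimension depends on the parity of $m+1$ local choices.

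\section{Conclusion}

An additive, smooth penalty recovers every cyclic linear Gaussian model with latent confounders up to local equivalence, at generic parameters. Low-order structural penalties cannot do so. Our guarantee is asymptotic for fixed $p$, and we give no explicit sample size from which it applies. On the exceptional set we prove only part (i) of Theorem~\ref{thm:main}. Like the result it improves, the theorem concerns global optimization. The oscillating weights may make local search harder, and we have not evaluated them numerically.

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2020)]{amendola}
C.~Am\'endola, P.~Dettling, M.~Drton, F.~Onori and J.~Wu. Structure learning for cyclic linear causal models. \emph{UAI}, 2020.

\bibitem[Asiaee et~al.(2026)]{asiaee}
A.~Asiaee, S.~Pal, J.~O'Quinn and J.~P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

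\bibitem[Barron and Cover(1991)]{barron}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.

\bibitem[Bochnak et~al.(1998)]{bcr}
J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Dong et~al.(2026)]{dong}
X.~Dong, I.~Ng, H.~Dai, J.~Sun, X.~Song, P.~Spirtes and K.~Zhang. Score-based greedy search for structure identification of partially observed causal models. \emph{ICLR}, 2026. arXiv:2510.04378.

\bibitem[Drton et~al.(2023)]{drton}
M.~Drton, A.~Grosdos, I.~Portakal and N.~Sturma. Algebraic sparse factor analysis. arXiv:2312.14762, 2023.

\bibitem[Elthakeb et~al.(2020)]{waveq}
A.~T. Elthakeb et al. WaveQ: Gradient-based deep quantization of neural networks through sinusoidal adaptive regularization. Preprint, 2020.

\bibitem[Geiger et~al.(1996)]{geiger}
D.~Geiger, D.~Heckerman and C.~Meek. Asymptotic model selection for directed networks with hidden variables. \emph{UAI}, 1996.

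\bibitem[Ghassami et~al.(2020)]{ghassami}
A.~Ghassami, A.~Yang, N.~Kiyavash and K.~Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. \emph{ICML}, 2020.

\bibitem[Khorasani et~al.(2026)]{khorasani}
S.~Khorasani, A.~Najar, S.~Salehkaleybar and N.~Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.

\bibitem[Minsky and Papert(1969)]{minsky}
M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[Ng et~al.(2024)]{ng}
I.~Ng, X.~Dong, H.~Dai, B.~Huang, P.~Spirtes and K.~Zhang. Score-based causal discovery of latent variable causal models. \emph{ICML}, 2024. arXiv:2605.20396.

\bibitem[Schuchman(1964)]{dither}
L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12, 1964.

\bibitem[Sommese and Wampler(2005)]{sommese}
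A.~J. Sommese and C.~W. Wampler. \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.

\bibitem[van Baalen et~al.(2020)]{bits}
M.~van Baalen, C.~Louizos, M.~Nagel, R.~A. Amjad, Y.~Wang, T.~Blankevoort and M.~Welling. Bayesian Bits: Unifying quantization and pruning. \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Standard facts}\label{app:facts}

\paragraph{Semialgebraic sets.}
Images under semialgebraic maps, closures and finite Boolean combinations of semialgebraic sets are semialgebraic. We use the following properties of dimension \citep[Section~2.8]{bcr}.
\begin{enumerate}
\item[(F1)] A semialgebraic map does not increase dimension. Dimension is additive over products and is unchanged by Zariski closure.
\item[(F2)] If $T$ is nonempty and semialgebraic, then $\dim(\cl T\setminus T)<\dim T$.
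\item[(F3)] A proper algebraic subset of an irreducible algebraic set has smaller dimension.
\end{enumerate}
Now let $\psi$ be a rational map defined on a nonempty open semialgebraic set $\Theta$, and let $Y$ be the Zariski closure of $\psi(\Theta)$.
\begin{enumerate}
\item[(F4)] The set $Y$ is irreducible. The image of every nonempty open subset of $\Theta$ is Zariski dense in $Y$. The preimage of a proper algebraic subset of $Y$ is null. The maximal rank of the Jacobian of $\psi$ equals $\dim Y$.
\end{enumerate}
The first three claims hold because, for a polynomial $f$, the rational function $f\circ\psi$ either vanishes identically or vanishes only on a null set. For the last claim, apply the constant rank theorem and Sard's theorem to the coordinate projections of $\psi$.

If $G\simeq_\Sigma G'$ with ball $N$, then (F1) and (F4) show that $\M(G)\cap N=\M(G')\cap N$ has dimension $d(G)$ and also $d(G')$. Hence the graphs are quasi-equivalent. For quasi-equivalent graphs, $V(G)\cap V(G')$ has full dimension in both irreducible sets, so $V(G)=V(G')$ by (F3).

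\paragraph{Regular parameters.}
Let $\Theta^\circ(G)$ consist of the parameters at which the Jacobian of $\phi_G$ has rank $d(G)$ and its $p$ columns for $\omega$ are independent. Those columns are independent at $\beta=0$. Each of the two conditions therefore fails only on a proper algebraic subset of the parameter space. Thus $\Theta^\circ(G)$ is semialgebraic, open, dense and of full measure in $\Theta(G)$. Its image $\M^\circ(G)$ is semialgebraic and dense in $\Mbar(G)$.

\paragraph{Divergence bounds.}
If $\mu_1,\dots,\mu_p$ are the eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$, then
\[
2D(S\Vert\Sigma)=\sum_i(\mu_i^{-1}-1+\log\mu_i).
\]
The summand is comparable to $(\mu_i-1)^2$ near one, is positive away from one, and tends to infinity at $0$ and $\infty$. Hence $D(S\Vert\cdot)$ has compact sublevel sets. Moreover, for each $\Sigma^*\succ0$ there are $C,\epsilon>0$ such that, if $\|S-\Sigma^*\|\le\epsilon$ and $D(S\Vert\Sigma)\le\epsilon$, then
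\begin{equation}\label{eq:kl}
C^{-1}\|\Sigma-S\|^2\le D(S\Vert\Sigma)\le C\|\Sigma-S\|^2.
\end{equation}
With finite fourth moments, the law of the iterated logarithm applies to each entry of $S_n$. By \eqref{eq:rates} and \eqref{eq:kl}, almost surely
\begin{equation}\label{eq:lil}
n\|S_n-\Sigma^*\|^2=o(\lambda_n),\qquad nD(S_n\Vert\Sigma^*)=o(\lambda_n).
\end{equation}
In particular, $S_n\succ0$ for all large $n$.

\subsection{Separation of wrong graphs from the anchors}

Write $V^*=V(G^*)$ and $d=d(G^*)$. For $A\subseteq E(G)$, call the pair $(G,A)$ \emph{deficient} if either
\[
|E(G)\setminus A|<d-p,
\qquad\text{or}\qquad
|E(G)\setminus A|=d-p\ \text{ and }\ V(G)\ne V^*.
\]
The set $A$ will be the set of anchored edges. The first lemma shows that a deficient pair can generate a generic covariance in $V^*$ only if its anchored coefficients solve a nontrivial polynomial equation.

\begin{lemma}[Separating polynomial]\label{lem:separate}
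For each deficient pair there is a polynomial $f_{G,A}$ on $\R^A\times\Sym^p$ that does not vanish identically on $\R^A\times V^*$ and satisfies
\[
f_{G,A}(\beta_A,\phi_G(\theta))=0\qquad\text{for all }\theta=(\beta,\omega)\in\Theta(G).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the Zariski closure of $\{(\beta_A,\phi_G(\theta)):\theta\in\Theta(G)\}$. By (F4), it is irreducible and has dimension at most $p+|E(G)|$. If no polynomial as in the statement exists, then $\R^A\times V^*\subseteq Y$. Since $|E(G)\setminus A|\le d-p$, this gives
\[
|A|+d\le\dim Y\le p+|E(G)|\le|A|+d .
\]
Hence $|E(G)\setminus A|=d-p$, and $Y=\R^A\times V^*$ by (F3). The latter equality gives $\M(G)\subseteq V^*$, so $V(G)\subseteq V^*$. Since $Y\subseteq\R^A\times V(G)$, it also gives $V^*\subseteq V(G)$. The pair is therefore not deficient, a contradiction.
\end{proof}

The second lemma shows that a randomly shifted grid stays quantitatively away from the solutions of such an equation.

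\begin{lemma}[Polynomial values on a shifted grid]\label{lem:grid}
Let $g$ be a nonzero real polynomial in $v\ge0$ variables. There is $b>0$ such that, for almost every $u\in[0,1)^v$ and all sufficiently large integers $k$,
\[
|g(a)|>k^{-b}\qquad\text{for all }a\in k^{-1}(\Z^v+u)\cap[-k^2,k^2]^v .
\]
\end{lemma}

\begin{proof}
We first show that there are $C,\alpha>0$, depending on $g$, such that
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{a\in[-t,t]^v:|g(a)|\le\epsilon\}\le Ct^v\epsilon^\alpha
\qquad(t\ge1,\ 0<\epsilon\le1).
\end{equation}
We use induction on $v$. The bound is immediate for a nonzero constant. Otherwise we may assume that $g$ has degree $j\ge1$ in $a_v$, with leading coefficient $g_0(a_1,\dots,a_{v-1})$. The induction hypothesis bounds the volume of the part of the cube where $|g_0|\le\sqrt\epsilon$. On the remaining part, fix $a_1,\dots,a_{v-1}$ and factor $g$ over $\mathbb C$. The inequality $|g|\le\epsilon$ puts $a_v$ within $\epsilon^{1/(2j)}$ of one of $j$ roots. This part contributes volume at most $(2t)^{v-1}\,2j\,\epsilon^{1/(2j)}$, which proves \eqref{eq:sublevel}.

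For uniform $u$, the expected number of points of $k^{-1}(\Z^v+u)$ in a measurable set is $k^v$ times its volume. The probability that the conclusion fails at $k$ is therefore at most $Ck^{3v-b\alpha}$. Take $b=(3v+2)/\alpha$ and apply the Borel--Cantelli lemma.
\end{proof}

\subsection{The exceptional set}

Fix one polynomial $f_{G,A}$ for each deficient pair with $G\in\Gc$. Let $\mathcal E$ be the Zariski closure of the union of the following finitely many subsets of $V^*$:
\begin{enumerate}
\item[(E1)] $V(G)$, for each $G\in\Gc$ with $V(G)\subsetneq V^*$;
\item[(E2)] the boundary of $\M^\circ(G)$ relative to $V^*$, for each $G\in\Gc\cup\{G^*\}$ with $V(G)=V^*$;
\item[(E3)] $\{\Sigma\in V^*:f_{G,A}(\cdot,\Sigma)\text{ is the zero polynomial}\}$, for each deficient pair.
\end{enumerate}
The use of relative boundaries follows the genericity lemma of \citet{khorasani}.

\begin{lemma}[Generic covariances]\label{lem:generic}
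The set $\mathcal E$ is a proper algebraic subset of $V^*$, and $\phi_{G^*}^{-1}(\mathcal E)$ is null. Let $\Sigma^*\in\M(G^*)\setminus\mathcal E$. If $G\in\Gc$ satisfies $V(G)=V^*$ and $\Sigma^*\in\Mbar(G)$, then $\Sigma^*\in\M^\circ(G)$ and $G\simeq_{\Sigma^*}G^*$.
\end{lemma}

\begin{proof}
The sets in (E1) and (E3) are proper algebraic subsets of $V^*$, so their dimensions are less than $d$. The relative boundary of a semialgebraic set $T\subseteq V^*$ is
\[
(\cl T\setminus T)\cup(\cl T'\setminus T'),\qquad T'=V^*\setminus T.
\]
By (F2), it also has dimension less than $d$. The first two claims now follow from (F1) and (F4).

For the last claim, $\Sigma^*$ lies in the closure of $\M^\circ(G)$ and not on its relative boundary. Thus $\M^\circ(G)$ contains a neighborhood of $\Sigma^*$ in $V^*$. The same holds for $\M^\circ(G^*)$. Both $\M(G)$ and $\M(G^*)$ therefore coincide with $V^*$ near $\Sigma^*$.
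\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a data sequence satisfying \eqref{eq:lil}. If $\Sigma^*\notin\mathcal E$, the finitely many polynomials $f_{G,A}(\cdot,\Sigma^*)$ are nonzero. In that case, also fix phases for which Lemma~\ref{lem:grid} holds for all of them. These requirements are met with probability one, and the rest of the argument is deterministic. Since $\Gc$ is finite, all bounds below are uniform over the candidates.

\paragraph{1. A candidate that generates the true covariance.}
Write $\Sigma^*=\phi_{G^*}(\theta^*)$. The latent contribution is $\Gamma^\top\Gamma=\sum_h\gamma_h\gamma_h^\top$, where $\gamma_h$ is the loading vector of $h$. By Carath\'eodory's theorem for cones, this matrix is a nonnegative combination of at most $p(p+1)/2$ of the summands. Keep the corresponding latent vertices, rescale their loadings and delete the others. After relabeling, we obtain $G_0\in\Gc$ with
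\begin{equation}\label{eq:g0}
\Sigma^*\in\M(G_0)\subseteq\M(G^*),\qquad
c(G_0)\le p(p-1)+\tfrac12p(p+1)^2<\kappa .
\end{equation}

\paragraph{2. Accuracy of near-minimizers.}
Let $\widehat G$ be a near-minimizer. Choose $\hat\theta=(\hat\beta,\hat\omega)\in\Theta(\widehat G)$ with
\begin{equation}\label{eq:near}
J_n(\widehat G,\hat\theta)\le\min_{G\in\Gc}s_n(G)+\tfrac58\lambda_n,
\end{equation}
and put $\widehat\Sigma=\phi_{\widehat G}(\hat\theta)$. By \eqref{eq:lil} and \eqref{eq:g0}, we have $s_n(G_0)\le C_n+O(\lambda_n)$. The penalty is nonnegative, so $nD(S_n\Vert\widehat\Sigma)=O(\lambda_n)$. Equations \eqref{eq:kl} and \eqref{eq:lil} give
\begin{equation}\label{eq:close}
\|\widehat\Sigma-\Sigma^*\|=O\bigl(\sqrt{\lambda_n/n}\bigr)=O(n^{-\tau/2}).
\end{equation}
If $\Sigma^*\notin\Mbar(G)$, then $\M(G)$ has positive distance from $\Sigma^*$. Such a graph cannot be a near-minimizer for large $n$, which proves (i).

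\paragraph{3. An upper bound on the minimum score.}
From now on, assume $\Sigma^*\notin\mathcal E$. By \eqref{eq:g0} and (E1), we have $V(G_0)=V^*$. Lemma~\ref{lem:generic} then gives $G_0\simeq_{\Sigma^*}G^*$. Let $G_1$ have the least complexity $c_1$ among the candidates locally equivalent to $G^*$ at $\Sigma^*$. Then $c_1<\kappa$ and $V(G_1)=V^*$. By Lemma~\ref{lem:generic}, there is $\theta_1\in\Theta^\circ(G_1)$ with $\phi_{G_1}(\theta_1)=\Sigma^*$.

Extend the $p$ variance columns of the Jacobian at $\theta_1$ to a basis of its column space, using $d-p$ edge columns. Let $A_1$ be the set of the remaining edges. The rank equals $d$ near $\theta_1$. By the constant rank theorem, the fiber $\phi_{G_1}^{-1}(\Sigma^*)$ is, near $\theta_1$, a manifold of dimension $|A_1|$. Its tangent space at $\theta_1$ is the kernel of the Jacobian. The projection $\theta\mapsto\beta_{A_1}$ is injective on this kernel, because the other columns are independent. By the inverse function theorem, the projection of the fiber contains a nonempty bounded open box in $\R^{A_1}$.

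This box does not depend on $n$. As $k_n\to\infty$, it eventually contains a point all of whose coordinates are anchors. At an anchor $t$, we have $w_{n,e}(t)\le t^2/k_n^2$. Hence some parameter in the fiber has total weight at most $d-p+O(k_n^{-2})$. This also holds if $A_1$ is empty. Using \eqref{eq:lil}, we obtain
\begin{equation}\label{eq:upper}
s_n(G_1)\le C_n+\lambda_n\{c_1+\kappa(d-p)+o(1)\}.
\end{equation}

\paragraph{4. Counting the unanchored edges.}
Every candidate has at most $p(p+L)$ edges. Set $\zeta=1/\{8\kappa p(p+L)\}$, and define
\[
A=\{e\in E(\widehat G):w_{n,e}(\hat\beta_e)<1-\zeta\},\qquad \nu=|E(\widehat G)\setminus A| .
\]
Since $\mathcal L_n\ge C_n$, equations \eqref{eq:near} and \eqref{eq:upper} imply for large $n$ that
\[
c(\widehat G)+\kappa(1-\zeta)\nu\le c_1+\kappa(d-p)+\tfrac34 .
\]
We have $\kappa\zeta\nu\le1/8$, so integrality gives
\begin{equation}\label{eq:count}
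c(\widehat G)+\kappa\nu\le c_1+\kappa(d-p).
\end{equation}
Because $c_1<\kappa$, it follows that $\nu\le d-p$.

\paragraph{5. Excluding deficient pairs.}
For $e\in A$, the definition \eqref{eq:weight} gives
\[
n\sin^2\bigl(\pi(k_n\hat\beta_e-u_e)\bigr)+\hat\beta_e^2/k_n^2<\log(1/\zeta).
\]
Since $|\sin\pi x|\ge2\operatorname{dist}(x,\Z)$, there is a vector $a\in k_n^{-1}(\Z^A+u_A)$ with $\|a-\hat\beta_A\|=O(n^{-1/2})$. Both $a$ and $\hat\beta_A$ have norm $O(k_n)$. For large $n$ they therefore lie in $[-k_n^2,k_n^2]^A$.

Suppose that $(\widehat G,A)$ is deficient, and write $f=f_{\widehat G,A}$. Then $f(\hat\beta_A,\widehat\Sigma)=0$. On the segment from $(\hat\beta_A,\widehat\Sigma)$ to $(a,\Sigma^*)$, the gradient of $f$ has norm $O(k_n^{\deg f})=n^{o(1)}$. The mean value theorem and \eqref{eq:close} yield
\[
|f(a,\Sigma^*)|\le n^{-\tau/2+o(1)} .
\]
No bound on the other coordinates of $\hat\theta$ is needed, since they are not arguments of $f$. Lemma~\ref{lem:grid}, however, gives $|f(a,\Sigma^*)|>k_n^{-b}=n^{-o(1)}$. These bounds are incompatible for large $n$. There are finitely many pairs, so for all large $n$ the pair $(\widehat G,A)$ is not deficient.

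\paragraph{6. Conclusion.}
By Steps 4 and 5, we have $\nu=d-p$ and $V(\widehat G)=V^*$. Part (i) and Lemma~\ref{lem:generic} give $\widehat G\simeq_{\Sigma^*}G^*$. Equation \eqref{eq:count} gives $c(\widehat G)\le c_1$, and equality follows from the definition of $c_1$. The last assertion of the theorem is part of Lemma~\ref{lem:generic}. \qed

\subsection{Proofs of the consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
In both cases $\Theta(G)$ is a nonempty open semialgebraic subset of $\R^{E(G)}\times\R^p$. The covariance map is rational and takes values in $\PD^p$. At $\beta=0$, its derivatives in the observed noise variances are the $p$ diagonal matrix units, which are independent. Apart from Step 1, the preceding proofs use only these properties and the finiteness of the class. In Step 1, take $G_0=G^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finest}]
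It suffices to treat each of the finitely many candidates $G$ with $V(G)=V^*$. Let $K$ be either $G$ or $G^*$. By the constant rank theorem, $\Theta^\circ(K)$ is covered by countably many open sets, on each of which $\phi_K$ is a submersion onto a $d$-dimensional submanifold. By Fubini's theorem, a Borel set $T$ has null preimage under $\phi_K$ exactly when $T\cap\M^\circ(K)$ has zero $d$-dimensional Hausdorff measure.

Let $T$ be the Borel set of covariances $\Sigma$ at which $\Pr_\Sigma(G\in\mathcal C_n)$ does not tend to one. By hypothesis and the case $K=G$, the set $T\cap\M^\circ(G)$ has zero $d$-dimensional measure. By the case $K=G^*$, almost every $\theta^*$ has its covariance $\Sigma^*$ outside this set, and also outside $\mathcal E$. If moreover $G\simeq_{\Sigma^*}G^*$, then Lemma~\ref{lem:generic} gives $\Sigma^*\in\M^\circ(G)$. Hence $\Sigma^*\notin T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gates}]
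The first claim follows the exactness argument of \citet{khorasani}. By independence, \eqref{eq:gates} is the expected value of the objective $J_n$ of the sampled configuration. In a fixed configuration, a slot with no child can be dropped, and a slot with one child can be absorbed into that child's noise variance. These operations preserve the covariance and the remaining coefficients, and they remove nonnegative penalty terms. The value of each configuration is therefore at least $s_n(G)$, where $G$ is the resulting candidate. Thus $F_n\ge\mathbb E[s_n(G)]\ge\min s_n$. Binary gate probabilities realize every pair $(G,\theta)$, so $\inf F_n=\min s_n$.

At a point with $F_n\le\inf F_n+\Delta$, the nonnegative variable $s_n(G)-\min s_n$ has mean at most $\Delta$. By Markov's inequality, $G$ is a near-minimizer with probability at least $1-2\Delta/\lambda_n$. Theorem~\ref{thm:main} completes the proof.
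\end{proof}

\section{Failure of low-order structural penalties}\label{app:lower}

We construct two graphs $G$ and $G'$ such that $G'$ has the larger model but no larger penalty. We then show that, on an open set of parameters, no quasi-equivalent graph fits the true covariance with a smaller penalty than $G$.

\subsection{Construction and parity argument}

The \emph{core} consists of a vertex $o$ and disjoint pairs of vertices $P_{i,b}$, for $0\le i\le m$ and $b\in\{0,1\}$. Each of these $4m+5$ observed vertices $v$ has an observed copy $\bar v$. Any further observed vertices are isolated.

For $z\in\{0,1\}^m$ and $y\in\{0,1\}$, the graph $G_{z,y}$ has no edge between observed vertices. Its latent vertices have the following child sets, where $\oplus$ denotes addition modulo two:
\begin{itemize}
\item the \emph{root} $P_{0,0}\cup\{o\}$;
\item the \emph{links} $P_{i-1,b}\cup P_{i,b\oplus z_i}$, for $1\le i\le m$ and $b\in\{0,1\}$;
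\item the two \emph{switches} $P_{m,y}\cup\{v\}$, for $v\in P_{m,1-y}$;
\item the \emph{guards}, which are the pairs $\{v,\bar v\}$ and the edges of a fixed cycle through all the copies.
\end{itemize}
This uses $8m+10$ observed and $10m+13$ latent vertices. Write $|z|=z_1\oplus\dots\oplus z_m$.

Each child set depends on at most one of the $m+1$ bits $(z,y)$. By (P3), $\rho_n(G_{z,y})$ is a sum of functions that each ignore at least one bit. Every such function is orthogonal to parity, so
\[
0=\sum_{z,y}(-1)^{|z|+y}\rho_n(G_{z,y})
=\sum_z\bigl\{\rho_n(G_{z,|z|})-\rho_n(G_{z,1-|z|})\bigr\}.
\]
For every $n$, some term on the right is nonnegative. We can therefore fix $z$ and an infinite set $\mathcal I$ such that $G=G_{z,|z|}$ and $G'=G_{z,1-|z|}$ satisfy
\begin{equation}\label{eq:parity}
\rho_n(G)\ge\rho_n(G')\qquad(n\in\mathcal I).
\end{equation}

The links arrange the pairs in two chains. Rename the chain that starts at $P_{0,0}$ as $P_0,\dots,P_m$, and the other as $P'_0,\dots,P'_m$. Write $P_i=\{a_i,b_i\}$ and $P'_i=\{a'_i,b'_i\}$. The switches of $G$ are $P_m\cup\{v\}$ for $v\in P'_m$. Those of $G'$ are $P'_m\cup\{v\}$ for $v\in P_m$. Let $H$ be the undirected graph joining observed vertices that share a latent parent. It is the same for $G$ and $G'$. The root, the links and the guards are maximal cliques of $H$.

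Let $R=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and let $e_1,e_2$ be the standard basis of $\R^2$. For $x,x'\in\R^2$, let $[x,x']\in\R^p$ equal $x$ on $P_m$, $x'$ on $P'_m$ and zero elsewhere. Let $\chi$ be the indicator vector of the root. Since $R$ is orthogonal,
\begin{equation}\label{eq:swap}
\Psi:=\chi\chi^\top+\sum_{j=1}^2[Re_j,e_j][Re_j,e_j]^\top
=\chi\chi^\top+\sum_{j=1}^2[e_j,R^\top e_j][e_j,R^\top e_j]^\top .
\end{equation}
The vectors in the first sum have the switches of $G$ as their supports. Those in the second sum have the switches of $G'$.

\subsection{Equivalent graphs contain the true graph}

\begin{lemma}[Forced structure]\label{lem:forced}
If $K\in\Gc$ satisfies $V(K)=V(G)$ and $\Psi\in\cl\M(K)$, then $K$ is obtained from $G$, up to relabeling, by adding latent vertices.
\end{lemma}

\begin{proof}
\emph{1. There is no edge between observed vertices.}
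This step uses an argument from the counterexample of \citet{khorasani}. An entry $\Sigma_{ij}$ is not identically zero on $\M(K)$ exactly when $i$ and $j$ have a common ancestor, where a vertex counts as its own ancestor. Indeed, without a common ancestor they depend on disjoint sets of noise terms. With one, small positive coefficients give $\Sigma_{ij}>0$.

Since $V(K)=V(G)$, two distinct observed vertices have a common ancestor in $K$ exactly when they are adjacent in $H$. An edge $i\to j$ would therefore put the closed neighborhood of $i$ in $H$ inside that of $j$. In particular, $i$ and $j$ would be adjacent. If both are core vertices, then $\bar i$ is adjacent to $i$ and not to $j$. Otherwise $\{i,j\}$ is a guard, which lies in no triangle, while $i$ has a second neighbor. Both cases are impossible.

It follows that the child sets of $K$ are cliques of $H$ and cover its edges. In particular, every guard occurs in $K$.

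\emph{2. Every link occurs.}
Only one latent vertex of $G$ has children in both $P_{i-1}$ and $P_i$. Hence
\[
\Sigma_{a_{i-1}a_i}\Sigma_{b_{i-1}b_i}=\Sigma_{a_{i-1}b_i}\Sigma_{b_{i-1}a_i}\qquad\text{on }V(G).
\]
In $K$, choose a latent parent of both $a_{i-1}$ and $a_i$, and a latent parent of both $b_{i-1}$ and $b_i$. If they were distinct, setting these four loadings to one and all others to zero would violate the identity. So one latent vertex has all four children. Its child set is $P_{i-1}\cup P_i$, because this clique is maximal. The same argument applies to the other chain. Fix one latent vertex of $K$ for each link.

\emph{3. Only the last link of the second chain contains $P'_m$.}
Consider the square submatrix $(\Sigma_{a'_ib'_j})_{0\le i,j\le m}$. In $G$, only the $m$ links of the second chain contribute to it, each with rank at most one. Its determinant therefore vanishes on $V(G)$. Suppose that a further latent vertex of $K$ has both $a'_m$ and $b'_m$ as children. Give it unit loadings on $P'_m$. For each $i$, give the link $P'_{i-1}\cup P'_i$ unit loadings on $P'_{i-1}$. Set all other loadings to zero. The submatrix is then the identity, a contradiction.

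\emph{4. The root and the switches occur.}
By Step 1, the diagonal of a covariance in $\M(K)$ bounds all its parameters. Passing to a convergent subsequence of parameters gives
\[
\Psi=\diag\omega+\sum_h\gamma_h\gamma_h^\top ,
\]
where $\omega\ge0$ and $\gamma_h$ is supported on $\ch(h)$. The range of a sum of positive-semidefinite matrices is the sum of their ranges. By \eqref{eq:swap}, the range of $\Psi$ is
\[
\{t\chi+[Rx,x]:t\in\R,\ x\in\R^2\}.
\]
It contains no coordinate vector. Hence $\omega=0$, and the vectors $\gamma_h$ span this three-dimensional space.

Write $\gamma_h=t\chi+[Rx,x]$. We cannot have both $t\ne0$ and $x\ne0$, since $o$ has no neighbor in $P'_m$. If both entries of $x$ were nonzero, then $\ch(h)$ would contain $P'_m$ and meet $P_m$, contrary to Step 3. Thus each $\gamma_h$ is a multiple of $\chi$, $[Re_1,e_1]$ or $[Re_2,e_2]$, and a nonzero multiple of each occurs.

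A child set that contains the root equals the root, by maximality. A clique containing $P_m\cup\{v\}$ with $v\in P'_m$ lies in $P_m\cup P'_m$. By Step 3, a child set of this kind equals $P_m\cup\{v\}$. All child sets of $G$ therefore occur in $K$.
\end{proof}

\subsection{The competing graph has a larger model}

Give $G$ the root and switch loadings from the first expression in \eqref{eq:swap}, and give $G'$ those from the second. In both graphs, set all other loadings and all observed noise variances to $\epsilon>0$. The two graphs then generate the same covariance $\Sigma_\epsilon$, with all loadings nonzero. Moreover, $\Sigma_\epsilon\to\Psi$ as $\epsilon\to0$.

Let $W$ be the set of symmetric matrices that vanish at all nonadjacent pairs of distinct vertices of $H$, and whose blocks $P_{i-1}\times P_i$ and $P'_{i-1}\times P'_i$ have rank exactly one. It is the product of a linear space and $2m$ copies of the manifold of rank-one $2\times2$ matrices. Hence it is a smooth semialgebraic manifold.

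\begin{lemma}[Strict local inclusion]\label{lem:rival}
We have $d(G)<\dim W$. For each $\epsilon>0$, every sufficiently small open ball $N$ centered at $\Sigma_\epsilon$ satisfies
\[
V(G)\cap N\subseteq W\cap N\subseteq\M(G').
\]
\end{lemma}

\begin{proof}
Matrices in $V(G)$ have the required zeros, and their link blocks have rank at most one. These blocks are nonzero near $\Sigma_\epsilon$, which proves the first inclusion.

For the second inclusion, it suffices to show that $\phi_{G'}$ is a submersion into $W$ wherever all loadings are nonzero. Let $\mathcal T$ be the image of its derivative at such a parameter. The noise variances put all diagonal directions in $\mathcal T$, so we may ignore diagonal entries. Each guard supplies the direction of its own entry. The map $(x_1,x_2,x_3)\mapsto(x_1x_2,x_1x_3,x_2x_3)$ has Jacobian determinant $-2x_1x_2x_3\ne0$. A latent vertex with three children therefore supplies the directions of all three of its entries.

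The root and the switches of $G'$ thus supply the entries between $o$ and $P_0$, the block $P_m\times P'_m$, and the entries within the pairs $P_0$ and $P'_m$. In particular, each chain has one pair whose internal entry is a direction in $\mathcal T$.

Consider a link with loadings $x\in\R^2$ and $x'\in\R^2$ on its two pairs. The variation $(x,-x')$ leaves its block $xx'^\top$ fixed to first order. It changes the internal entries of the two pairs by the nonzero amounts $2x_1x_2$ and $-2x'_1x'_2$. By induction along each chain, the internal entry of every pair is a direction in $\mathcal T$. Arbitrary variations of $x$ and $x'$ then supply the whole tangent space of the rank-one matrices at $xx'^\top$. Hence $\mathcal T$ is the tangent space of $W$.

This proves the second inclusion, and (F4) gives $d(G')=\dim W$. The set $\M(G)\cap N$ is Zariski dense in $V(G)$, so $V(G)\subseteq V(G')$. The inclusion is strict. Indeed, a switch of $G'$ contains $P'_m$, so the determinant in Step 3 of Lemma~\ref{lem:forced} does not vanish on $\M(G')$. By (F3), $d(G)<\dim W$.
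\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\epsilon$, and then a ball $N\subseteq\PD^p$ as in Lemma~\ref{lem:rival}, so small that $N$ misses $\cl\M(K)$ for every $K\in\Gc$ with $\Psi\notin\cl\M(K)$. This is possible because $\Gc$ is finite. Take $G^*=G$ and $U=\phi_G^{-1}(N)$. Fix $\theta^*\in U$ with covariance $\Sigma^*$. Then $\Sigma^*\in\M(G')$, so $\delta_n(G')\to0$ almost surely.

Let $T_\Sigma W$ denote the tangent space of $W$ at $\Sigma$. The semialgebraic set
\[
\mathcal B=\{\Sigma+\Sigma Y\Sigma:\ \Sigma\in V(G)\cap N,\ Y\in\Sym^p,\ Y\perp T_\Sigma W\}
\]
has dimension at most $d(G)+\dim\Sym^p-\dim W<\dim\Sym^p$. For $n\ge p$ the matrix $S_n$ has a density. Hence, almost surely, $S_n\notin\mathcal B$ for all $n\ge p$.

Let $K\in\Gc$ be quasi-equivalent to $G$, so that $V(K)=V(G)$. We show that $G'$ has a strictly smaller score than $K$ for all large $n\in\mathcal I$.

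If $\Sigma^*\notin\Mbar(K)$, then \eqref{eq:kl} shows that $\delta_n(K)$ is eventually bounded away from zero. The claim follows from (P1).

If $\Sigma^*\in\Mbar(K)$, the choice of $N$ gives $\Psi\in\cl\M(K)$. Lemma~\ref{lem:forced}, conditions (P2) and (P3), and \eqref{eq:parity} give
\[
\rho_n(K)\ge\rho_n(G)\ge\rho_n(G')\qquad(n\in\mathcal I).
\]
It remains to show that $\delta_n(G')<\delta_n(K)$. By compactness of sublevel sets, $\delta_n(K)$ is attained at some $\widehat\Sigma\in\Mbar(K)\subseteq V(G)$. Since $\delta_n(K)\le D(S_n\Vert\Sigma^*)\to0$, equation \eqref{eq:kl} gives $\widehat\Sigma\in N$ for large $n$. Suppose that $\delta_n(G')\ge\delta_n(K)$. By Lemma~\ref{lem:rival}, $\widehat\Sigma$ then minimizes $D(S_n\Vert\cdot)$ over the manifold $W\cap N$. The gradient
\[
\tfrac12\widehat\Sigma^{-1}(\widehat\Sigma-S_n)\widehat\Sigma^{-1}
\]
is therefore normal to $W$ at $\widehat\Sigma$. This places $S_n$ in $\mathcal B$, a contradiction.

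There are finitely many graphs $K$, so the theorem follows. \qed

\section{Related work}\label{app:related}

\paragraph{Comparison with Khorasani et al.}
The model, marginal quasi-equivalence, the complexity $c(G)$ and the gate parameterization used here are those of \citet{khorasani}, who build on the quasi-equivalence of \citet{ghassami}. Their genericity lemma already shows that families with equal Zariski closures agree near a generic common point. Structural minimality is what forces equality of the Zariski closures in their analysis. Lemmas~\ref{lem:separate} and~\ref{lem:grid} obtain that equality for our score without it. A change of score is unavoidable by their counterexample, and Theorem~\ref{thm:lower} excludes a broad class of changes. We do not claim that our exceptional set coincides with theirs.

\paragraph{Dimension-based scores.}
The identification of model dimension with a Jacobian rank in latent-variable model selection goes back to \citet{geiger}. \citet{ng} and \citet[Theorem~1]{dong} prove recovery up to algebraic equivalence with dimension-based criteria for acyclic graphs. The arguments of Khorasani et al.\ would likewise give generic consistency for a dimension penalty in the cyclic model. Such a penalty has to be evaluated graph by graph. \citet{drton} bound the dimension for sparse factor models, the class to which the graphs of Appendix~\ref{app:lower} belong. What Theorem~\ref{thm:main} adds is consistency for all graphs from a sum of explicit one-variable terms.

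\paragraph{Edge-count scores.}
For simple mixed graphs, the dimension is the number of edges plus $p$ \citep{amendola}. \citet{asiaee} identify the algebraic equivalence class of an acyclic mixed graph by sparsity when its covariance map is generically finite-to-one. They estimate the class with saturated penalties on a compact domain. Their dimension count corresponds to the case $A=\varnothing$ of Lemma~\ref{lem:separate}. Corollary~\ref{cor:general}(b) needs no acyclicity, finite-to-one condition or compact domain. They also prove convergence results for a local algorithm, which have no counterpart here.

\paragraph{Origins of the techniques.}
Fixing unidentified parameters at constants is common practice in structural equation modeling. Detecting dimension by generic slices is basic to numerical algebraic geometry \citep{sommese}. Charging less for coarsely specified parameters is the idea of two-part coding \citep{barron}, and random grid shifts are known as dither \citep{dither}. Periodic regularizers \citep{waveq} and gates that control precision \citep{bits} have been used to compress neural networks. The orthogonality argument in Appendix~\ref{app:lower} is a standard proof of the bound of \citet{minsky} on the order of parity.

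\end{document}
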